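\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\T}{\mathcal T}
\newcommand{\Hr}{\mathcal H_r}
\newcommand{\PO}{\mathcal P_\Omega}
\newcommand{\PT}{\mathcal P_{\mathbb T}}
\newcommand{\M}{\mathsf M}
\newcommand{\fro}{\mathrm F}
\newcommand{\nn}[1]{\lVert #1\rVert_{\circ}}
\newcommand{\na}[1]{\lVert #1\rVert_{\bullet}}
\allowdisplaybreaks

\title{Guaranteed Convergence of Classical Solvers at the Optimal Sampling Rate for Matrix and Low-tubal-rank Tensor Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The standard nonconvex solvers for matrix and tensor completion reuse one set of observations in every iteration. Their known guarantees are superlinear in the rank or require changes to the algorithm. For the Iterative t-CUR Tensor Completion (ITCURTC) algorithm of Su, You, Cai and Huang, convergence was left open. We prove that ITCURTC, started from zero, converges linearly from $O(\kappa^2\mu_0rN\log N)$ cross-concentrated samples, where $N=(n_1+n_2)n_3$, and that it is stable under Gaussian noise. Singular value projection and iterative SVD imputation are special cases. For bounded condition number $\kappa$, this is the information-theoretic order for matrices. We prove the same bound for alternating least squares, and the bound with $\kappa^4$ for gradient descent. No sample splitting, trimming or regularization is used. We also show that the factor $\kappa^2$ cannot be removed for ITCURTC with its natural step size. The upper bounds come from one principle: the centered sampling operator is a contraction on low-rank expressions, in a suitable norm on formal series, even when those expressions depend on the samples.
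\end{abstract}

\section{Introduction}
Tensor completion asks for the missing entries of a multiway array that is assumed to have low rank. We work with the tubal-rank, which arises from the t-product \cite{KM}. Given the entries of $\T\in\mathbb R^{n_1\times n_2\times n_3}$ on a set $\Omega$, the goal is to solve
\begin{equation}\label{eq:problem}
\min_{\mathcal X}\ \|\PO(\mathcal X-\T)\|_\fro^2\quad\text{subject to}\quad\text{tubal-rank}(\mathcal X)\le r,
\end{equation}
where $\PO$ sets the entries outside $\Omega$ to zero. The case $n_3=1$ is matrix completion.

Su, You, Cai and Huang \cite{SYCH} introduced tensor cross-concentrated sampling (t-CCS), in which $\Omega$ lies in a few horizontal and lateral slices. They proved that such samples determine $\T$, using convex optimization. The method they propose for computation is a different one, a projected gradient iteration called ITCURTC. Its convergence and its behavior under noise were left as open problems.

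The difficulty is already present for uniformly sampled matrices. There, ITCURTC becomes singular value projection (SVP), or iterative SVD imputation if the step size is one. From the second step onward the iterate depends on $\Omega$, so concentration inequalities for a fixed matrix no longer apply. The same is true of alternating least squares and gradient descent. Leave-one-out arguments control this dependence, but they lose powers of $r$. This leaves a basic question: do these algorithms, as they are actually run, succeed with the information-theoretic number of samples? We show that they do when the condition number is bounded.

\subsection{Main contributions}
\begin{enumerate}[label=(\roman*)]
\item We prove global linear convergence and noise stability of ITCURTC (Theorem~\ref{thm:main}). The sample complexity is linear in the rank and the incoherence, with a single logarithm. For balanced crosses it is a logarithmic factor below the condition under which \cite{SYCH} proves uniqueness.
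\item We show that the squared condition number in this bound is necessary for the algorithm. Below that level, its iterates can diverge geometrically (Theorem~\ref{thm:lower}).
\item We obtain the same dependence on rank, incoherence and dimension for alternating least squares and unregularized gradient descent (Theorem~\ref{thm:factor}).
\item We give a general transfer principle (Theorem~\ref{thm:transfer}). It reduces the analysis of an iteration that reuses its samples to a deterministic norm estimate.
\end{enumerate}
These results are new for matrices as well; see Table~\ref{tab}.

\begin{table}[ht]
\centering\small
\caption{Sufficient order of $np$ for an $n\times n$ matrix observed with probability $p$.}\label{tab}
\begin{tabular}{lll}
\toprule
Algorithm & Earlier guarantee known to us & This paper\\
\midrule
Singular value projection & $\kappa^6\mu_0^4r^6\log n$ \cite{DC} & $\kappa^2\mu_0r\log n$\\
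Iterative SVD imputation & none from zero initialization & $\kappa^2\mu_0r\log n$\\
Alternating least squares & modified versions, superlinear in $r$ \cite{JNS,Hardt,SL} & $\kappa^2\mu_0r\log n$\\
Gradient descent & $\kappa^{14}\mu_0^2r^2\log n$, with a balancing term \cite{CLL} & $\kappa^4\mu_0r\log n$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related work}
\subsubsection{Tubal-rank completion and cross-concentrated sampling}
Zhang and Aeron \cite{ZA} analyzed tensor nuclear norm minimization under Bernoulli sampling. Cross-concentrated sampling and its iterative CUR solver were introduced for matrices in \cite{CHLN} and extended to tensors in \cite{SYCH}. A version that tolerates outliers was proposed and tested numerically in \cite{CHQW}.

\subsubsection{Nonconvex matrix completion}
Cand\`es and Tao \cite{CT} showed that order $\mu_0rn\log n$ uniformly sampled entries are necessary. Nuclear norm minimization is now known to attain this order \cite{HarA,Yan}. SVP is due to Jain, Meka and Dhillon \cite{JMD}, who conjectured that it solves matrix completion. Jain and Netrapalli \cite{JN} analyzed it with fresh samples, and Ding and Chen \cite{DC} removed that requirement. Iterative SVD imputation is discussed in \cite{SJ,MHT}. Leave-one-out analyses of gradient descent appear in \cite{MWCC,CLL}.

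Two recent papers reach linear dependence on the rank with specially designed methods. Cai, Lu and You \cite{CLY} combine Riemannian iterations with a multiscale initialization, at the cost of a second logarithm. The closest work is that of Hariri \cite{HarB}. His smooth continuation algorithm completes matrices from $O(\mu_0rn\log n)$ reused samples, with no dependence on $\kappa$. In that respect his guarantee is stronger than ours, and Theorem~\ref{thm:lower} shows that SVP cannot match it. Our results concern the classical algorithms themselves, and they also cover tensors, cross-concentrated samples and noise.

\subsubsection{Sources of the method}
Moment expansions in the sampling variables go back to \cite{CT}. Hariri \cite{HarB} expands his iterates in powers of the sampling mask and bounds nested mask expressions. Theorem~\ref{thm:moment} is a bound of this kind, and we claim no priority for its case $n_3=1$. Its proof uses the input--output view of graph sums due to Mingo and Speicher \cite{MS}. Choosing the moment order inversely proportional to the degree is a device of Yan et al.\ \cite{Yan}. The expansion of the truncated SVD is classical perturbation theory \cite{Kato}.

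\section{Notation and preliminaries}
Put $N=(n_1+n_2)n_3$. The letters $C,c$ denote positive absolute constants, which may change between occurrences. We index the third mode by $\mathbb Z/n_3\mathbb Z$. With $\omega=e^{-2\pi\mathrm i/n_3}$, the Fourier slices of a tensor $X$ are the matrices
\[
X(f)=\sum_l[X]_{:,:,l}\,\omega^{lf},\qquad f\in\mathbb Z/n_3\mathbb Z .
\]
The t-product, which we write as $XY$, the adjoint $X^*$ and the Moore--Penrose inverse $X^\dagger$ are computed slice by slice in this domain. The spectral norm is $\|X\|=\max_f\|X(f)\|$, and $\|X\|_\fro^2=n_3^{-1}\sum_f\|X(f)\|_\fro^2$. The entrywise product in the original domain is written $X\odot Y$.

\begin{definition}[Rank, condition number and incoherence]
Let $\T(f)=W(f)\Sigma(f)V(f)^*$ be a compact SVD of rank $r_f$. The tubal-rank of $\T$ is $r=\max_fr_f$. We write $\sigma_{\min}$ for the least nonzero singular value over all slices, and $\kappa=\|\T\|/\sigma_{\min}$. The tensor is $\mu_0$-incoherent if every row of every $W(f)$ has squared norm at most $\mu_0r/n_1$, and every row of every $V(f)$ has squared norm at most $\mu_0r/n_2$.
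\end{definition}

\begin{definition}[Truncated t-SVD]
The operator $\Hr$ replaces slice $f$ by a best approximation of rank $r_f$. When all $r_f$ equal $r$, this is truncation to tubal-rank $r$. Otherwise the ranks $r_f$ are assumed to be known.
\end{definition}

We use the following form of the matrix Chernoff inequality.

\begin{lemma}[\cite{Tropp12,Tropp11}]\label{lem:chernoff}
Let $Y$ be a sum of positive semidefinite $d\times d$ matrices of norm at most $L$, which are either independent or drawn without replacement from a finite list. If $\mathbb EY$ is the identity, then $\mathbb P(\|Y-\mathbb EY\|>1/2)\le2d\exp(-1/(12L))$.
\end{lemma}

\section{Sampling model and solvers}
In the t-CCS model, $I\subseteq[n_1]$ and $J\subseteq[n_2]$ are uniformly random subsets of prescribed sizes. Entries of $[\T]_{I,:,:}$ are sampled independently with probability $p_R$. Independently, entries of $[\T]_{:,J,:}$ are sampled with probability $p_C$. The union $\Omega$ consists of independent Bernoulli samples of the three blocks
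\[
I\times J,\qquad I^c\times J,\qquad I\times J^c,
\]
with rates $p_U=p_R+p_C-p_Rp_C$, $p_C$ and $p_R$. Let $p$ be the smallest rate of a nonempty block, and let $m=\min\{|I|,|J|\}$. The choice $I=[n_1]$, $J=[n_2]$ gives ordinary Bernoulli sampling with probability $p$.

We observe $\PO\mathcal Y$, where $\mathcal Y=\T+\mathcal Z$ and the entries of $\mathcal Z$ are independent $\mathcal N(0,\sigma^2)$ variables, independent of the sampling. The case $\sigma=0$ is allowed.

ITCURTC \cite{SYCH} starts from $\T_0=0$ and computes
\begin{equation}\label{eq:alg}
\begin{aligned}
\mathcal U_{k+1}&=\Hr\big([\T_k+\eta_U\PO(\mathcal Y-\T_k)]_{I,J,:}\big),\\
[\mathcal C_{k+1}]_{I^c,:,:}&=[\T_k+\eta_C\PO(\mathcal Y-\T_k)]_{I^c,J,:},&[\mathcal C_{k+1}]_{I,:,:}&=\mathcal U_{k+1},\\
[\mathcal R_{k+1}]_{:,J^c,:}&=[\T_k+\eta_R\PO(\mathcal Y-\T_k)]_{I,J^c,:},&[\mathcal R_{k+1}]_{:,J,:}&=\mathcal U_{k+1},\\
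\T_{k+1}&=\mathcal C_{k+1}\,\mathcal U_{k+1}^\dagger\mathcal R_{k+1}.
\end{aligned}
\end{equation}
We use the step sizes $(\eta_U,\eta_C,\eta_R)=\alpha(1/p_U,1/p_C,1/p_R)$. Under Bernoulli sampling, $\alpha=1$ gives SVP. The choice $\alpha=p$ gives iterative SVD imputation, which fills the missing entries with the current estimate and then truncates.

\subsection{Theoretical results}
\begin{theorem}\label{thm:main}
Let $\T$ be $\mu_0$-incoherent with tubal-rank $r$ and condition number $\kappa$. Fix $\beta\ge1$ and $\alpha\in[1/N,1]$. Suppose that
\begin{equation}\label{eq:cond}
p\ge C\beta\,\frac{\kappa^2\mu_0r\log N}{m}
\qquad\text{and}\qquad
\tau:=\sigma\sqrt{\frac{\beta n_1n_2n_3\log N}{mp}}\le c\,\sigma_{\min}.
\end{equation}
Then, with probability at least $1-N^{-\beta}$, the iterates \eqref{eq:alg} satisfy
\begin{equation}\label{eq:rate}
\|\T_k-\T\|\le C(1-\alpha/8)^k\|\T\|+C\tau
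\end{equation}
for all $k\le N^3$. If $\sigma=0$, then \eqref{eq:rate} holds for all $k\ge0$.
\end{theorem}

\begin{remark}
\begin{enumerate}[label=(\roman*)]
\item For $|I|=|J|$, the theorem requires $O(\kappa^2\mu_0rN\log N)$ samples, whatever the width of the cross. This covers the whole range from fully observed slices to Bernoulli sampling. For $n_3=1$, Bernoulli sampling and bounded $\kappa$, it matches the lower bound of \cite{CT}.
\item Since $\|\T_k-\T\|_\fro\le\sqrt{2r}\,\|\T_k-\T\|$, the mean squared error per entry decreases to $O(\sigma^2r\log N/(mp))$. For $|I|=|J|$ and $p_R=p_C$, this is $\sigma^2$ times the ratio of parameters to observations, up to the factor $\log N$.
\item Without noise, SVP reaches relative accuracy $\varepsilon$ in $O(\log(2/\varepsilon))$ iterations. Iterative SVD imputation needs $O(p^{-1}\log(2/\varepsilon))$.
\end{enumerate}
\end{remark}

The authors of \cite{SYCH} raise the possibility of removing $\kappa^2$ from their sample bound. For their solver with $\alpha=1$, this is not possible.

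\begin{theorem}\label{thm:lower}
Let $n_1=n_2=n$, $n_3=1$, $I=J=[n]$, $\alpha=1$ and $\sigma=0$. Suppose that $\kappa\ge1$, $C\le\mu_0\le n/2$ and
\[
C\frac{\log n}{n}\le p\le c\min\Big\{\frac{\kappa^2\mu_0}{n},\Big(\frac{\mu_0}{n}\Big)^{1/3}\Big\}.
\]
There is a $\mu_0$-incoherent matrix $\T$ of rank two and condition number $\kappa$ such that, with probability at least $1-1/n$, the error $\|\T_k-\T\|_\fro$ tends to infinity geometrically.
\end{theorem}

For example, with constant $\mu_0$ and $\kappa=n^{1/3}$, SVP can diverge with order $n^{5/3}$ samples, although $O(n\log n)$ samples determine the matrix.

Our third result concerns the factored objective $\ell(L,R)=(2p)^{-1}\|\PO(LR^*-\T)\|_\fro^2$. The spectral initialization is $L_0=W_0\Sigma_0^{1/2}$, $R_0=V_0\Sigma_0^{1/2}$, where $W_0\Sigma_0V_0^*$ is the compact t-SVD of $\Hr(p^{-1}\PO\T)$.

\begin{theorem}\label{thm:factor}
Let $\T$ be $\mu_0$-incoherent with $r_f=r$ for all $f$. Consider noiseless Bernoulli sampling, so that $m=\min\{n_1,n_2\}$, and use the spectral initialization. For $\beta\ge1$, each of the following holds with probability at least $1-N^{-\beta}$, simultaneously for all $k\le N^3$.
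\begin{enumerate}[label=(\alph*)]
\item Let $p\ge C\beta\kappa^2\mu_0r\log N/m$, and minimize $\ell$ exactly over $L$ and over $R$ in turn. Each subproblem has a unique solution, and $\|L_kR_k^*-\T\|\le2^{-k}\sigma_{\min}$.
\item Let $p\ge C\beta\kappa^4\mu_0r\log N/m$, and run gradient descent on $\ell$ with step size $1/(2\|\T\|)$. Then $\|L_kR_k^*-\T\|\le(1-1/(4\kappa))^k\sigma_{\min}$.
\end{enumerate}
\end{theorem}

In both cases the relative error at $k=N^3$ is below $e^{-N^2}$.

\section{Two supporting theorems}\label{sec:tools}
In this section $I$ and $J$ are fixed. Tensors are complex, and each of their first two modes is indexed by one of $I,J,I^c,J^c$. Fix $\lambda\in[1/N,1]$. In our applications, $\lambda=2\mu_0r/m$.

On a block with sampling rate $p_b$, let $\delta$ be the indicator tensor of $\Omega$, and let $g$ be an independent tensor with independent standard normal entries. The two \emph{masks} of this block are
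\[
\M X=(\delta/p_b-1)\odot X,\qquad \mathsf GX=(\delta\odot g/p_b)\odot X .
\]
The block will always be clear from the shape of $X$.

\begin{definition}[Atoms and words]
An \emph{atom} is a deterministic tensor each of whose Fourier slices has the form $AB^*$, where $\|A\|,\|B\|\le1$ and all rows of $A$ and $B$ have norm at most $\sqrt\lambda$. Words and letters are defined recursively. A \emph{word} is a nonempty t-product of letters. It is \emph{anchored} if one of those letters is an atom. A \emph{letter} is an atom, or a mask applied to an anchored word, or the adjoint of the latter. The \emph{degree} of a word is its total number of masks, at all depths.
\end{definition}

For example, if $K_1,K_2$ are atoms, then $\M(\M(K_1)K_2)$ is a word of degree two that is not anchored. The expression $\M(\M(K_1))$ is not a word, and it can be very large. The first supporting theorem says that words are small, even though all their masks use the same samples.

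\begin{theorem}\label{thm:moment}
Let $w$ be a word of degree $t\ge1$, and let $q\ge1$ be an integer with $2qt\lambda\le p$. Then
\[
\mathbb E\sum_f\operatorname{tr}\big[(w(f)w(f)^*)^q\big]\le N\,(32qt\lambda/p)^{qt}.
\]
\end{theorem}

We now build a norm from this estimate. For a large absolute constant $C_0$, put
\[
D=\lceil C_0\beta\log N\rceil,\qquad \rho=48\sqrt{D\lambda/p}.
\]
A \emph{combination} is a sum or integral with deterministic complex coefficients. Its \emph{mass} is the sum or integral of their absolute values. For a random tensor $X$, let $|X|_t$ be the infimum of the masses of combinations of degree-$t$ words that equal $X$.

Let $z$ and $s$ be commuting, self-adjoint formal variables with $s^2=0$. The variable $z$ counts masks, and $s$ records a first derivative. For a series $X=\sum_{t\ge0}(X_t+sX_t')z^t$ of random tensors, define
\[
\nn X=\sum_{t\ge0}\rho^t\big(|X_t|_t+|X_t'|_t\big).
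\]
Define $\na X$ in the same way, using only anchored words. Both norms are countably subadditive and invariant under adjoints. Directly from the definitions,
\begin{equation}\label{eq:rules}
\begin{gathered}
\nn X\le\na X,\qquad \nn{XY}\le\nn X\nn Y,\qquad
\na{XY}\le\min\{\na X\nn Y,\ \nn X\na Y\},\\
\nn{z\M X}\le\rho\na X,\qquad \nn{z\mathsf GX}\le\rho\na X .
\end{gathered}
\end{equation}
The second line is the main point: a mask gains a factor $\rho$, however its argument depends on $\Omega$. But Theorem~\ref{thm:moment} controls only the degrees $t=O(\log N)$, and a series need not converge at $z=1$. The second supporting theorem closes this gap.

\begin{definition}[Regular map]
A map between lists of tensors is \emph{regular} if each component is a combination of products of atoms, variables and adjoints of variables, and the following weighted mass is at most $N^2$: a product with $d$ variable factors is counted with weight $3^d$.
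\end{definition}

The norm of a list is the largest norm of a component. A \emph{coordinate list} has a single nonzero entry, equal to $1$ or $\mathrm i$, in one Fourier slice of one component. Coordinate lists form a real basis. Each satisfies $\na e\le N$, because $\lambda e$ consists of atoms.

\begin{theorem}\label{thm:transfer}
Suppose that $\rho\le1$. Let $x$ and $y$ range over lists of at most $N^4$ tensors, let $\Psi$ and $G$ be regular, and let $\mathsf S$ apply a specified mask to each component of a list. Assume that for every coordinate list $e$ the system
\begin{equation}\label{eq:formal}
x=\Psi(x,y)+N^{-2}se,\qquad y=z\,\mathsf SG(x)
\end{equation}
has a solution in series with $\nn x,\nn y\le1$, and that the $s$-free parts of these solutions do not depend on $e$. Then, with probability at least $1-N^{-\beta}/2$, the map
\[
\Theta(x)=x-\Psi(x,\mathsf SG(x))
\]
has a zero $x$ with $\|x\|\le2$ and $\|\mathsf SG(x)\|\le2$, at which its derivative is invertible.
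\end{theorem}

In each application, $x$ lists the rescaled errors of all the iterates, and $\Theta(x)=0$ is the algorithm. The hypothesis says that the formal iteration converges, and that it still converges after one small perturbation.

\section{Conclusion}
ITCURTC converges globally under t-CCS and is stable under Gaussian noise, which answers two questions of \cite{SYCH}. For well-conditioned matrices, four classical solvers succeed at the information-theoretic sampling rate while reusing their samples.

Several questions remain. The upper and lower bounds for SVP differ by a logarithmic factor when $\kappa$ is large, and the lower bound is proved only for rank two and $\alpha=1$. We do not know the correct dependence on $\kappa$ for the other solvers. The ranks $r_f$ are assumed to be known, and we have not optimized any constants.

\appendix
\section{Proof of Theorem~\ref{thm:moment}}
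\subsection{Supporting lemmas}
\begin{lemma}\label{lem:path}
Let $K_1,\dots,K_h$ be Fourier slices of atoms, with compatible shapes. Partition the positions $0,\dots,h$ into classes, where positions in one class have the same index set. Fix the index of each class that contains $0$ or $h$, and let $v$ be the number of other classes. Summing over one index for each of these $v$ classes gives
\[
\Big|\sum K_1(i_0,i_1)K_2(i_1,i_2)\cdots K_h(i_{h-1},i_h)\Big|\le\lambda^{h-v}.
\]
\end{lemma}
\begin{proof}
Write $K_j=A_jB_j^*$ as in the definition of an atom, and let $A_j(i),B_j(i)$ denote rows. Each summand equals
\[
A_1(i_0)\Big(\prod_{j=1}^{h-1}B_j(i_j)^*A_{j+1}(i_j)\Big)B_h(i_h)^* .
\]
We evaluate the sum from left to right. We carry a row vector $x$, tensored with one register for each summed class that has been visited and will be visited again. At position $j$, put $b_i=B_j(i)$ and $a_i=A_{j+1}(i)$. The step at this position is one of the following linear maps, tensored with the identity on the other registers:
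\[
\begin{array}{lll}
\text{position}&\text{map}&\text{norm at most}\\ \hline
\text{fixed index }i&x\mapsto(xb_i^*)a_i&\lambda\\
\text{only visit to its class}&x\mapsto\sum_i(xb_i^*)a_i&1\\
\text{first of several visits}&x\mapsto\sum_i(xb_i^*)a_i\otimes\mathbf e_i&\sqrt\lambda\\
\text{intermediate visit}&x\otimes\mathbf e_i\mapsto(xb_i^*)a_i\otimes\mathbf e_i&\lambda\\
\text{last of several visits}&x\otimes\mathbf e_i\mapsto(xb_i^*)a_i&\sqrt\lambda
\end{array}
\]
The third bound uses $\|B_j\|\le1$ and $\|a_i\|\le\sqrt\lambda$. The fifth uses $\|A_{j+1}\|\le1$ and $\|b_i\|\le\sqrt\lambda$. Thus a summed class with $d$ positions contributes $\lambda^{d-1}$, and every other interior position contributes $\lambda$. The two end vectors together contribute $\lambda$. The product is $\lambda^{h-v}$.
\end{proof}

Write out all $h$ atoms of a word from left to right, including those inside masks. Adjoints reverse the order. Label the gaps between atoms, together with the two ends, by $0,\dots,h$. Each mask defines a \emph{chord} joining the two positions at the ends of its argument.

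\begin{lemma}\label{lem:forest}
The chords of a word form a forest on $\{0,\dots,h\}$. If the word is anchored, then $0$ and $h$ lie in different components.
\end{lemma}
\begin{proof}
We use induction on the construction of the word. An atom has no chords. A product glues the forests of its letters in a chain, at single vertices, so it gives a forest. If one letter is an atom, no chord crosses that letter, and the two ends are separated. A mask is applied only to an anchored word, so its chord joins two different components.
\end{proof}

\subsection{The proof of Theorem~\ref{thm:moment}}
It suffices to bound the expectation of one diagonal entry of one slice of $(ww^*)^q$. This word has $n=2qt$ masks. Let $h$ be its number of atoms.

\emph{Cumulants.} At a single entry of a block, the two mask multipliers have mean zero. Their mixed moments of order $b\ge2$ are at most $b!\,p^{1-b}$ in absolute value. We use the identity
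\begin{equation}\label{eq:lah}
\sum_{\pi:\,|\pi|=j}\ \prod_{B\in\pi}|B|!=\binom{b-1}{j-1}\frac{b!}{j!},
\end{equation}
where $\pi$ ranges over partitions of $[b]$. By the formula for cumulants in terms of moments, a joint cumulant of order $b$ has absolute value at most
\[
\sum_{j=1}^b(j-1)!\,p^{j-b}\binom{b-1}{j-1}\frac{b!}{j!}\le2^b\,b!\,p^{1-b}.
\]

\emph{Frequencies.} For a real multiplier tensor $\xi$,
\[
(\xi\odot X)(f)_{ij}=\frac1{n_3}\sum_u\xi(u)_{ij}\,X(f-u)_{ij},\qquad \overline{\xi(u)_{ij}}=\xi(-u)_{ij}.
\]
Expand every mask in this way. The diagonal entry becomes an average over independent uniform frequencies $u_1,\dots,u_n$. For fixed frequencies it is a sum over indices of a product of $h$ atom entries and $n$ factors $\xi(\pm u_a)_{ij}$, one for each chord.

Expand the expectation of these $n$ factors in cumulants, as a sum over partitions $\pi$ of the chords. Within each block, the multipliers at different entries are independent and identically distributed. Hence a part $B\in\pi$ contributes zero unless $|B|\ge2$ and all its chords carry the same pair $(i,j)$ in the same block. In that case it contributes
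\[
c_B\,n_3\,\mathbf 1\Big\{\sum_{a\in B}\pm u_a=0\Big\},\qquad |c_B|\le2^{|B|}|B|!\,p^{1-|B|},
\]
where $c_B$ does not depend on the indices. The product over $B$ of the factors $n_3\mathbf 1\{\cdot\}$ has average exactly one.

\emph{Indices.} Fix the frequencies and a partition $\pi$ with $j$ parts. The partition imposes only equalities between indices, so Lemma~\ref{lem:path} applies. By Lemma~\ref{lem:forest}, the chord graph has $h+1-n$ components. After the identifications it has at most that many components and at most $j$ distinct edges. It therefore has at most $h+1-n+j$ vertices. At least one of these has a fixed index, so $v\le h-n+j$. The index sum is at most $\lambda^{n-j}$ in absolute value.

\emph{Summation.} There are no singleton parts, so $j\le n/2$. By \eqref{eq:lah} and $n!/j!\le n^{n-j}$, the expected diagonal entry is at most
\[
2^n\sum_{j\le n/2}\binom{n-1}{j-1}\Big(\frac{n\lambda}{p}\Big)^{n-j}\le4^n\Big(\frac{n\lambda}{p}\Big)^{n/2}=(32qt\lambda/p)^{qt}.
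\]
There are at most $N$ diagonal entries over all slices. \qed

\section{Proof of Theorem~\ref{thm:transfer}}
The condition $\rho\le1$ implies $p\ge1/N$ and $N\ge48^2D$. The constants $C$ in this proof do not depend on $C_0$.

\emph{Step 1: low-degree coefficients.} Let $1\le t\le D$ and $q=\lceil D/t\rceil$, so that $D\le qt\le2D$. Theorem~\ref{thm:moment} and Minkowski's inequality for Schatten norms give
\[
\big(\mathbb E\|X\|^{2q}\big)^{1/(2q)}\le N^{1/(2q)}(\rho/6)^t|X|_t .
\]
By Markov's inequality,
\begin{equation}\label{eq:coef}
\|X\|\le(\rho/2)^t|X|_t
\end{equation}
outside an event of probability $N9^{-D}$. For $t=0$ this holds surely, since atoms have norm at most one.

There are at most $2N^6$ coordinate lists. We may therefore assume \eqref{eq:coef} for every coefficient of degree at most $D$ in every one of the given solutions of \eqref{eq:formal}. We also assume that all entries of $g$ are at most $N$ in absolute value. Then $\mathsf S$ has operator norm at most $N^3$. These events hold together with probability at least $1-N^{-\beta}/2$.

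\emph{Step 2: an approximate zero.} For a series with fixed tensor coefficients, put
\[
\|X\|_{\mathrm w}=\sum_t2^t(\|X_t\|+\|X_t'\|).
\]
This norm is submultiplicative and invariant under adjoints. Evaluation at $z=1$ respects products and adjoints. The terms of degree at least $D$ contribute at most $2^{-D}\|X\|_{\mathrm w}$ to that value.

Fix $e$. Let $\bar x,\bar y$ be the truncations of its solution to degrees at most $D$, and let $\tilde x,\tilde y$ be their values at $z=1$. By \eqref{eq:coef}, $\|\bar x\|_{\mathrm w},\|\bar y\|_{\mathrm w}\le1$. Thus $G(\bar x)$ and $\Psi(\bar x,\bar y)$ have $\mathrm w$-norm at most $N^2$. They agree with $G(x)$ and $\Psi(x,y)$ through degree $D$. It follows from \eqref{eq:formal} that
\[
\mathsf SG(\tilde x)=\tilde y+O(N^52^{-D}),\qquad
\tilde x=\Psi(\tilde x,\tilde y)+N^{-2}se+O(N^22^{-D}).
\]
On the ball of radius two, a regular map has first and second real derivatives bounded by $CN^2$. Write $\tilde x=x^0+sx^e$, where $x^0$ does not depend on $e$ and $\|x^0\|,\|x^e\|\le1$. Comparing the coefficients of $1$ and $s$ gives
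\begin{equation}\label{eq:approx}
\|\Theta(x^0)\|\le N^C2^{-D},\qquad
\|\Theta'(x^0)x^e-N^{-2}e\|\le N^C2^{-D}.
\end{equation}

\emph{Step 3: an exact zero.} The coefficients of a list of norm one in the coordinate basis have absolute sum at most $2N^6$. For large $C_0$, the second part of \eqref{eq:approx} therefore shows that the linear map $e\mapsto N^2x^e$ is a right inverse of $\Theta'(x^0)$ up to an error of norm $1/2$. Hence $\Theta'(x^0)$ is invertible, and $\|\Theta'(x^0)^{-1}\|\le N^C$.

On the ball of radius $2^{-D/2}$ about $x^0$, we have $\|x\|,\|\mathsf SG(x)\|\le2$, and the second derivative of $\Theta$ is at most $N^C$. For large $C_0$, the derivative of $\Theta$ is thus invertible throughout this ball. Moreover, $x\mapsto x-\Theta'(x^0)^{-1}\Theta(x)$ is a contraction of the ball into itself. Its fixed point is the required zero. \qed

\section{Proof of Theorem~\ref{thm:main}}
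Take $\lambda=2\mu_0r/m$. By choosing the constants in \eqref{eq:cond}, we can make $\rho\kappa$, $\tau/\sigma_{\min}$ and $1/N$ smaller than any prescribed absolute constant. Note also that $\rho\ge N^{-1/2}$.

\subsection{Expansion of the truncated t-SVD}
Let $A$ be a tensor with slice ranks $r_f$ and nonzero singular values at least one. Suppose that the rows of its singular vector matrices have norm at most $\sqrt\lambda$. For $\|\Delta\|\le1/12$, put
\[
F(\Delta)=\Hr(A+\Delta)-A,
\]
and let $P(\Delta),Q(\Delta)$ be the left and right singular projectors of $\Hr(A+\Delta)$. Write $P=P(0)$, $Q=Q(0)$ and $\PT\Delta=P\Delta+\Delta Q-P\Delta Q$.

\begin{lemma}\label{lem:svd}
Each of $F,P(\cdot),Q(\cdot)$ is a combination of products of atoms, $\Delta$ and $\Delta^*$, in which every product contains an atom. The products with $d$ factors $\Delta$ or $\Delta^*$ have total mass at most $6^{d+1}$. Consequently, for series with $\nn\Delta,\nn{\Delta'}\le\epsilon\le1/12$,
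\begin{align}
\na{F(\Delta)-F(\Delta')-\PT(\Delta-\Delta')}&\le C\epsilon\nn{\Delta-\Delta'},\label{eq:F}\\
\na{P(\Delta)-P(\Delta')}+\na{Q(\Delta)-Q(\Delta')}&\le C\nn{\Delta-\Delta'}.\label{eq:Q}
\end{align}
Also $F(0)=0$ and $\na{\PT\Delta}\le3\nn\Delta$.
\end{lemma}
\begin{proof}
Work slice by slice with the Hermitian dilation $\mathbf A=\left(\begin{smallmatrix}0&A\\A^*&0\end{smallmatrix}\right)$ and the analogous $\mathbf\Delta$. The circle $|\zeta|=1/2$ encloses exactly those eigenvalues of $\mathbf A+\mathbf\Delta$ that are discarded. So the dilation of $F(\Delta)$ and the projector $\operatorname{diag}(P(\Delta),Q(\Delta))$ are
\[
\mathbf\Delta-\frac1{2\pi\mathrm i}\oint\zeta(\zeta-\mathbf A-\mathbf\Delta)^{-1}d\zeta
\qquad\text{and}\qquad
\mathrm{Id}-\frac1{2\pi\mathrm i}\oint(\zeta-\mathbf A-\mathbf\Delta)^{-1}d\zeta .
\]
Expand the resolvent as $\sum_d(R_\zeta\mathbf\Delta)^dR_\zeta$, where
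\[
R_\zeta=(\zeta-\mathbf A)^{-1}=\zeta^{-1}\mathrm{Id}-\zeta^{-1}\mathbf A\mathbf A^\dagger-\sum_{l\ge0}\zeta^l(\mathbf A^\dagger)^{l+1}.
\]
These coefficients have total mass $6$ on the circle. Every term other than the first is block diagonal or block antidiagonal, with atoms as blocks. The only product of degree $d$ without an atom is $\zeta^{-d-1}\mathbf\Delta^d$. It survives the first integral only for $d=1$, and the second only for $d=0$. In both cases it cancels the term in front. The linear part of $F$ is $\Delta-(\mathrm{Id}-P)\Delta(\mathrm{Id}-Q)=\PT\Delta$. The estimates follow from \eqref{eq:rules} by telescoping each product.
\end{proof}

For small tensors we have $F(F(\Delta))=F(\Delta)$ and $Q(F(\Delta))=Q(\Delta)=Q(\Delta)^2$, and similarly for $P(\cdot)$. Comparing Taylor coefficients shows that these identities also hold for series of small norm.

\subsection{The proof of Theorem~\ref{thm:main}}
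Empty blocks are omitted throughout.

\emph{Step 1: normalization.} By Lemma~\ref{lem:chernoff}, with probability at least $1-N^{-\beta}/4$, all the matrices
\[
\frac{n_1}{|I|}W_I(f)^*W_I(f)\qquad\text{and}\qquad\frac{n_2}{|J|}V_J(f)^*V_J(f)
\]
have spectra in $[1/2,3/2]$. Here subscripts select rows. Fix such $I,J$, and let $A=[\T]_{I,J,:}$. The slices of $A$ have ranks $r_f$, and the rows of their singular vector matrices have norm at most $\sqrt\lambda$. Their singular values are those of $\T$, multiplied by $\sqrt{|I||J|/(n_1n_2)}$ and by factors in $[1/2,3/2]$.

The blocks of $\T$ on $I^c\times J$, $I\times J^c$ and $I^c\times J^c$ are $KA$, $AK'$ and $KAK'$, where
\[
K=W_{I^c}W_I^\dagger,\qquad K'=(V_{J^c}V_J^\dagger)^*.
\]
With $k_1=\sqrt{2n_1/|I|}$ and $k_2=\sqrt{2n_2/|J|}$, the tensors $K/k_1$ and $K'/k_2$ are atoms. Divide the horizontal slices outside $I$ by $k_1$ and the lateral slices outside $J$ by $k_2$. Then divide everything by the least nonzero singular value of $A$. These rescalings commute with \eqref{eq:alg}. Afterwards $K$ and $K'$ are atoms, $\na A\le3\kappa$, and Lemma~\ref{lem:svd} applies to $A$. Undoing the rescalings multiplies spectral errors by at most $3\sigma_{\min}$.

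\emph{Step 2: the noise is a masked atom.} Choose a power of two $h\in(\mu_0r/2,\mu_0r]$ and an $h\times h$ Hadamard matrix $H$. The Rudin--Shapiro signs $\varepsilon_l$ satisfy $|\sum_{l<n_3}\varepsilon_l\zeta^l|\le5\sqrt{n_3}$ for all $|\zeta|=1$ \cite{Rudin}. Consider a block with at most $a$ rows and $b$ columns, where $a,b\ge m$. Number them consecutively, and set
\[
S_{ijl}=H_{i\bmod h,\;j\bmod h}\;\varepsilon_l .
\]
The matrix recording the residues of the rows has unit rows and squared norm at most $2a/h$, and likewise for the columns. Hence $S$ is an atom times a scalar at most $10\sqrt{abn_3/h}$.

For $\sigma>0$, take $g=S\odot\mathcal Z/\sigma$, which is standard normal. Then $p_b^{-1}\PO\mathcal Z=\sigma\mathsf GS$ on this block. Use $(a,b)=(|I|,|J|)$, $(n_1,|J|)$ and $(|I|,n_2)$. After the rescaling of Step 1, the three noise terms have the form $\mathsf GS^U,\mathsf GS^C,\mathsf GS^R$, where $S^U,S^C,S^R$ are multiples of atoms with mass at most $\tau_0/\rho$, and $\tau_0=C\tau/\sigma_{\min}$. For $\sigma=0$ these terms vanish.

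\emph{Step 3: the error recursion.} Let $X_k,Z_k,Z_k'$ be the blocks of $\T_k$ on $I\times J$, $I^c\times J$ and $I\times J^c$. Put
\[
\theta_k=1-(1-\alpha)^k,\qquad \gamma_k=\alpha/\theta_{k+1}\in[\alpha,1].
\]
Define the \emph{state} $(E_k,\Gamma_k,\Gamma_k')$ to be zero for $k=0$, and otherwise by
\[
X_k=\theta_k(A-E_k),\qquad Z_k=KX_k-\theta_k\Gamma_k,\qquad Z_k'=X_kK'-\theta_k\Gamma_k' .
\]
Let $B_k=A-X_k=(1-\alpha)^kA+\theta_kE_k$, and put
\begin{equation}\label{eq:Y}
\begin{gathered}
Y_k=\M B_k+\mathsf GS^U,\\
Y_k^C=\M(KB_k+\theta_k\Gamma_k)+\mathsf GS^C,\qquad
Y_k^R=\M(B_kK'+\theta_k\Gamma_k')+\mathsf GS^R .
\end{gathered}
\end{equation}
The argument of $\Hr$ in \eqref{eq:alg} is
\[
(1-\alpha)X_k+\alpha(A+Y_k)=\theta_{k+1}(A+\Delta_k),\qquad \Delta_k=-E_k+\gamma_k(E_k+Y_k).
\]
Suppose that $\|\Delta_k\|\le1/12$. Both $X_{k+1}$ and $Z_{k+1}$ are obtained from their gradient steps by right multiplication by $\mathcal U_{k+1}^\dagger\mathcal U_{k+1}=Q(\Delta_k)$. The corresponding statement holds for $X_{k+1}$ and $Z_{k+1}'$ on the left. Therefore
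\begin{equation}\label{eq:rec}
\begin{aligned}
E_{k+1}&=-F(\Delta_k),\\
\Gamma_{k+1}&=\big[(1-\gamma_k)\Gamma_k+\gamma_k(KY_k-Y_k^C)\big]Q(\Delta_k),\\
\Gamma_{k+1}'&=P(\Delta_k)\big[(1-\gamma_k)\Gamma_k'+\gamma_k(Y_kK'-Y_k^R)\big].
\end{aligned}
\end{equation}

\emph{Step 4: the formal iteration converges.} Run \eqref{eq:rec} on series, with every mask in \eqref{eq:Y} multiplied by $z$. Call a state \emph{feasible} if
\[
F(-E)=-E,\qquad \Gamma Q(-E)=\Gamma,\qquad P(-E)\Gamma'=\Gamma'.
\]
The zero state is feasible. By the identities after Lemma~\ref{lem:svd}, so is the output of \eqref{eq:rec} for any small input. Put
\[
u_k=\rho\kappa(1-\alpha/4)^k+\tau_0,\qquad v_k=\na{\PT E_k}+\na{\Gamma_k}+\na{\Gamma_k'}.
\]
Suppose that state $k$ is feasible and has sufficiently small norm. Applying \eqref{eq:F} to $-E_k$ and $0$ gives $\na{E_k}\le2\na{\PT E_k}$. By \eqref{eq:rules}, each of $Y_k,Y_k^C,Y_k^R$ then has $\circ$-norm at most $3u_k+2\rho v_k$. Feasibility also gives
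\begin{align*}
E_{k+1}&=E_k-\big(F(\Delta_k)-F(-E_k)\big),\\
\Gamma_kQ(\Delta_k)&=\Gamma_k+\Gamma_k\big(Q(\Delta_k)-Q(-E_k)\big),
\end{align*}
and a similar identity for $\Gamma_k'$. The two arguments differ by $\gamma_k(E_k+Y_k)$. Thus \eqref{eq:F} and \eqref{eq:Q} yield
\[
v_{k+1}\le(1-3\gamma_k/4)v_k+C\gamma_k(3u_k+2\rho v_k)\le(1-\gamma_k/2)v_k+C_1\gamma_ku_k
\]
for an absolute constant $C_1$.

Since $u_{k+1}\ge(1-\gamma_k/4)u_k$, each of the bounds $v_k\le4C_1u_k$ and $v_k\le8C_1u_k$ passes from $k$ to $k+1$. Under either bound, $\na{E_{k+1}}\le4\nn{\Delta_k}\le Cu_k$, so the smallness assumption also persists. Starting from $v_0=0$, we get $v_k\le4C_1u_k$ for all $k$.

Now add to state $j$ a multiple of $s$ with $\bullet$-norm $O(u_j/N)$. By Lemma~\ref{lem:svd}, state $j+1$ changes by $O(u_j/N)$, and it is again feasible. Hence $v_k\le8C_1u_k$ for all $k>j$. In both the original and the perturbed iteration, the states and the masked terms of \eqref{eq:Y} therefore have $\circ$-norm at most $C_2u_k$, where $C_2$ is absolute.

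\emph{Step 5: transfer.} Let $x$ list the states for $1\le k\le N^3$, and let $y$ list the masked terms in \eqref{eq:Y}. Divide each by $C_2u_k$, where $k$ is its time index. The right sides of \eqref{eq:rec} have no constant terms, $C_2u_k$ is small, and $u_k/u_{k+1}\le4/3$. By Lemma~\ref{lem:svd}, they define a regular map $\Psi$. The rescaled arguments of the masks define a map $G$ of weighted mass $O(1/\rho)$, which is also regular. Step 4 verifies the hypothesis of Theorem~\ref{thm:transfer}.

At the resulting zero, $\|\Delta_k\|\le1/12$ for every $k$. The recursion is explicit, so this zero is the actual trajectory. Thus
\begin{equation}\label{eq:state}
\|E_k\|,\ \|\Gamma_k\|,\ \|\Gamma_k'\|\le2C_2u_k\qquad(k\le N^3).
\end{equation}
The errors on the three sampled blocks are $B_k$, $KB_k+\theta_k\Gamma_k$ and $B_kK'+\theta_k\Gamma_k'$. For $k\ge1$, feasibility shows that the error on the fourth block is
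\[
KAK'-Z_kX_k^\dagger Z_k'=KB_kK'+\theta_k(K\Gamma_k'+\Gamma_kK')-\theta_k^2\,\Gamma_kX_k^\dagger\Gamma_k' .
\]
Since $\|X_k^\dagger\|\le2/\theta_k$, all four errors are at most $C(\kappa(1-\alpha/4)^k+\tau_0)$. Undoing the rescaling proves \eqref{eq:rate} for $k\le N^3$.

\emph{Step 6: later iterations when $\sigma=0$.} Let $\Pi$ be one of the orthogonal projections $\PT$, $X\mapsto XQ$ and $X\mapsto PX$, acting on the respective sampled block. If $\mathcal E$ has a single nonzero entry, equal to one, then $\|\Pi\mathcal E\|_\fro^2\le2\lambda$. Apply Lemma~\ref{lem:chernoff} to $p_b^{-1}\Pi\PO\Pi$ on the range of $\Pi$. With probability at least $1-N^{-\beta}/4$, all three operators $\Pi\M\Pi$ have norm at most $1/2$ with respect to the Frobenius norm.

Let $k\ge N^3$, so that $(1-\alpha/4)^k\le e^{-N^2/4}$. Let $d_k$ be the sum of the Frobenius norms of the state, and put $\epsilon_k=N^C(d_k^2+(1-\alpha)^k)$. As long as $d_k\le N^{-C}$, feasibility and \eqref{eq:rec} give
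\begin{gather*}
E_k=\PT E_k+O(\epsilon_k),\qquad \Gamma_k=\Gamma_kQ+O(\epsilon_k),\\
\PT E_{k+1}=(1-\alpha)\PT E_k-\alpha\PT\M\PT E_k+O(\epsilon_k),\\
\Gamma_{k+1}Q=(1-\alpha)\Gamma_kQ-\alpha\M(\Gamma_kQ)Q+O(N^C\|\PT E_k\|_\fro+\epsilon_k),
\end{gather*}
and the analogous relations for $\Gamma_k'$. The errors in the first line are in fact $O(N^Cd_k^2)$. Put $w_k=N^{C_3}\|\PT E_k\|_\fro+\|\Gamma_kQ\|_\fro+\|P\Gamma_k'\|_\fro$ with $C_3$ large. Then $d_k\le2w_k$. Since $\alpha\ge1/N$,
\[
w_{k+1}\le(1-\alpha/3)w_k+N^C\big(w_k^2+(1-\alpha)^k\big).
\]
Induction from \eqref{eq:state} at $k=N^3$ gives $w_k\le N^C(1-\alpha/4)^k\le(1-\alpha/8)^k$ for all $k\ge N^3$. The error formulas of Step 5 now give \eqref{eq:rate}. The three failure probabilities sum to at most $N^{-\beta}$. \qed

\section{Proof of Theorem~\ref{thm:lower}}
The first iteration spends one rank on the sampling noise of a heavy row. Every later iteration then multiplies that error by about $1/p$.

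For a matrix $X$, let $o$ and $h$ be the norms of the observed and unobserved parts of its first row. Let $X^-$ be $X$ with its first row set to zero, and let $b=\|X^-\|_\fro$. Define
\[
\Phi(X)=o^2-h^2-4b^2,\qquad \Phi_1(X)=o^2-3h^2-4b^2 .
\]

\begin{lemma}\label{lem:cone}
If $\Phi_1(X)>0$, then $\Phi(\mathcal H_2X)\ge\Phi_1(X)$.
\end{lemma}
\begin{proof}
Let $x$ be a top left singular vector of $X$. Its coordinates other than the first have norm at most $b/\|X\|\le b/o\le1/2$. The remainder $R=X-\mathcal H_2X$ satisfies $x^\top R=0$. So the norm $d$ of its first row satisfies $d^2\le\|R^-\|_\fro^2/3$.

The rows of $R$ are orthogonal to those of $\mathcal H_2X$. Using primes for $\mathcal H_2X$, we obtain
\[
b'^2=b^2-\|R^-\|_\fro^2,\qquad o'^2+h'^2=o^2+h^2-d^2,\qquad h'^2\le2h^2+2d^2 .
\]
Hence $\Phi(\mathcal H_2X)\ge\Phi_1(X)-5d^2+4\|R^-\|_\fro^2\ge\Phi_1(X)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
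Let $v=n^{-1/2}\mathbf 1$. Let $u$ be a unit vector with $u_1=\sqrt{\mu_0/n}$ and all other coordinates equal. Let $y$ be a unit vector with $y_1=0$, coordinate sum zero, and entries at most $2/\sqrt n$ in absolute value. The matrix
\[
\T=uv^\top+\kappa^{-1}yy^\top
\]
has rank two and condition number $\kappa$, and it is $\mu_0$-incoherent.

We use the following consequence of \cite[Corollary 3.12 and Remark 3.13]{BvH}. An $n\times n$ matrix with independent centered entries, bounded by $L$ and of variance at most $\nu$, has norm at most $C(\sqrt{n\nu}+L\sqrt{\log n})$ with probability at least $1-1/(2n)$. The entries of $\T^-$ are at most $5/n$ in absolute value. Together with a scalar Chernoff bound, this shows that with probability at least $1-1/n$, we have $\|\M\T^-\|\le C/\sqrt{np}$ and the first row has at least $np/2$ observations.

Let $w^\top$ be the first row of $p^{-1}\PO\T$. Put $a=\|w\|\ge\sqrt{\mu_0/(2np)}$ and $\gamma=1/p-1$. For any prescribed small constant $\epsilon$, the hypotheses ensure that
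\[
\kappa^{-1}+\|\M\T^-\|\le\epsilon a,\qquad u_1\le\epsilon a,\qquad \gamma a\ge1/\epsilon,\qquad \gamma\ge2 .
\]
Thus $p^{-1}\PO\T$ is within $\epsilon a$, in spectral norm, of $\mathbf e_1w^\top+(uv^\top)^-$, which has rank at most two. Its truncation $\T_1$ is within $4\epsilon a$ of that matrix in Frobenius norm. With $E_k=\T_k-\T$, we get $\|E_1-\mathbf e_1w^\top\|_\fro\le6\epsilon a$. Hence $\Phi(E_1)\ge a^2/2$ and $\|E_1\|_\fro\le2a$.

Let $\mathsf L=\mathrm{Id}-p^{-1}\PO$. It multiplies observed entries by $-\gamma$ and fixes the others, so $\Phi_1(\mathsf LX)\ge\gamma^2\Phi(X)$. The iteration reads
\[
E_{k+1}=\mathcal H_2(\T+\mathsf LE_k)-\T .
\]
Since $\|\T\|_\fro\le2$, we have $\|E_{k+1}\|_\fro\le\gamma\|E_k\|_\fro+4$, and so $\|E_k\|_\fro\le3a\gamma^{k-1}$. Adding or subtracting $\T$ in step $k$ therefore changes $\Phi$ or $\Phi_1$ by at most $Ca\gamma^k$. As long as $\Phi(E_k)\ge a^2\gamma^{2k-2}/4$, Lemma~\ref{lem:cone} applies and gives
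\[
\Phi(E_{k+1})\ge\gamma^2\Phi(E_k)-Ca\gamma^k .
\]
By induction, $\gamma^{2-2k}\Phi(E_k)\ge a^2/2-Ca\sum_{j\ge1}\gamma^{-j}\ge a^2/4$ for every $k\ge1$. Consequently $\|E_k\|_\fro\ge a\gamma^{k-1}/2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:factor}}
Normalize $\sigma_{\min}=1$, take $\lambda=2\mu_0r/m$, and apply Lemma~\ref{lem:svd} with $A=\T$. Put $X_k=L_kR_k^*$ and $E_k=\T-X_k$. Both algorithms start from $E_0=-F(\M\T)$. The corresponding series $E_0=-F(z\M\T)$ satisfies $\na{E_0}\le4\rho\kappa$.

\subsection{Alternating least squares}
Let $Q_k=Q(-E_k)$ be the right singular projector of $X_k$. Updating $L$ minimizes $\|\PO(X-\T)\|_\fro$ over tensors with $X=XQ_k$. The normal equations are $X_{k+1}=(\T+\M E_{k+1})Q_k$. Since $(\T+F(-E_k))(\mathrm{Id}-Q_k)=0$, they can be written as
\begin{equation}\label{eq:als}
E_{k+1}=-F(-E_k)\big(\mathrm{Id}-Q(-E_k)\big)-(\M E_{k+1})\,Q(-E_k).
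\end{equation}
Updating $R$ gives the mirror image of this equation.

Replace $\M$ by $z\M$, and suppose that $\na{E_k}=O(\rho\kappa)$. The linear map $E\mapsto(z\M E)Q(-E_k)$ has $\bullet$-norm at most $2\rho$, so a Neumann series solves \eqref{eq:als}. By Lemma~\ref{lem:svd},
\begin{align*}
\na{E_{k+1}-PE_k(\mathrm{Id}-Q)}&\le C\rho\kappa\na{E_k},\\
\na{E_{k+2}-(\mathrm{Id}-P)E_{k+1}Q}&\le C\rho\kappa\na{E_{k+1}}.
\end{align*}
The two leading linear maps compose to zero, in either order. One step therefore multiplies the norm by at most $C$, and two steps multiply it by at most $C\rho\kappa\le1/4$. So $\na{E_k}\le Cu_k$, where $u_k=\rho\kappa2^{-k}$. Perturbing the equation for $E_j$ by $O(u_j/N)$ changes $E_j$ by $O(u_j/N)$. Restarting the estimate at $j$ gives the same bound with a larger absolute constant.

Divide $E_k$ and $z\M E_k$ by a large constant times $u_k$, and treat $z\M\T$ like $E_0$. The resulting maps are regular, and Theorem~\ref{thm:transfer} gives an actual solution of the equations with $\|E_k\|\le Cu_k\le2^{-k}$.

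The derivative of the system is invertible and block triangular. Hence its diagonal block $E\mapsto E+(\M E)Q_k$ is invertible. Any tensor with $E=EQ_k$ and $\PO E=0$ lies in the kernel of this block, and must be zero. Each least squares problem thus has a unique minimizing product. The fixed factor has full rank in every slice, so the new factor is unique too. By induction, the solution we found is the trajectory of the algorithm. \qed

\subsection{Gradient descent}
Put $\eta=1/(2\kappa)$ and $\epsilon=\rho\kappa^2$. By hypothesis, $\epsilon$ is a small constant. Let $A_k=L_kL_k^*$, $B_k=R_kR_k^*$ and $G_k=\eta(E_k+\M E_k)$. The updates $L_{k+1}=L_k+G_kR_k$ and $R_{k+1}=R_k+G_k^*L_k$ give the closed system
\begin{align*}
A_{k+1}&=A_k+X_kG_k^*+G_kX_k^*+G_kB_kG_k^*,\\
B_{k+1}&=B_k+X_k^*G_k+G_k^*X_k+G_k^*A_kG_k,\\
E_{k+1}&=-F(-E_k+\Lambda_k),\qquad \Lambda_k=A_kG_k+G_kB_k+G_kX_k^*G_k .
\end{align*}
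Inserting $F$ in the last line does not change the actual iteration, because $X_{k+1}=X_k+\Lambda_k$ already has tubal-rank at most $r$. It ensures that $F(-E_{k+1})=-E_{k+1}$ even after a perturbation. From now on, replace $\M$ by $z\M$.

\emph{Initialization.} Let $A_\star=W\Sigma W^*$, $B_\star=V\Sigma V^*$ and $d_k=\nn{A_k-A_\star}+\nn{B_k-B_\star}$. In the notation of Lemma~\ref{lem:svd}, with $\Delta=z\M\T$, the tensors $A_0,B_0$ are the diagonal blocks of
\[
\frac1{\pi\mathrm i}\oint\zeta(\zeta-\mathbf A-\mathbf\Delta)^{-1}d\zeta ,
\]
taken over the boundary of $\{\operatorname{Re}\zeta\ge1/2,\ |\zeta|\le2\kappa\}$. On this contour, every block of $R_\zeta-\zeta^{-1}\mathrm{Id}$ is $3/|\zeta|$ times an atom. The terms of degree $d\ge1$ in $\Delta$ thus have mass at most $C^d\log(2\kappa)$. Hence $d_0\le C\rho\kappa\log(2\kappa)\le C\epsilon$.

\emph{Contraction.} Let
\[
a_k=\na{PE_kQ}+\na{PE_k(\mathrm{Id}-Q)}+\na{(\mathrm{Id}-P)E_kQ}.
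\]
Suppose that $\na{E_k}=O(\rho\kappa)$, $F(-E_k)=-E_k$ and $d_k\le1$. Then $\na{E_k}\le2a_k$ by \eqref{eq:F}. By \eqref{eq:rules} and \eqref{eq:F},
\[
\na{E_{k+1}-E_k+\eta(A_\star E_k+E_kB_\star)}\le C\eta(\epsilon+d_k)\,a_k .
\]
The linear map $E\mapsto E-\eta(A_\star E+EB_\star)$ acts on the three components in $a_k$ by
\[
E\mapsto\tfrac12(P-2\eta A_\star)E+\tfrac12E(Q-2\eta B_\star),\qquad
E\mapsto(P-\eta A_\star)E,\qquad E\mapsto E(Q-\eta B_\star).
\]
Each tensor in parentheses is $1-\eta$ times an atom. So $a_{k+1}\le(1-\eta/2)a_k$, as long as $d_k$ is below a small absolute constant. Also $d_{k+1}\le d_k+Ca_k$. Since $a_0/\eta\le C\epsilon$, induction gives
\[
\na{E_k}\le Cu_k,\qquad d_k\le C\epsilon,\qquad\text{where }u_k=\rho\kappa(1-\eta/2)^k .
\]

\emph{Transfer.} Perturb $E_j$ by $O(u_j/N)$, or perturb $A_j$ or $B_j$ by $O(\epsilon/N)$. The hypotheses of the contraction estimate hold again at time $j+1$, so the same bounds remain valid with a larger absolute constant. Divide $E_k$ and $z\M E_k$ by a large constant times $u_k$, and treat $z\M\T$ like $E_0$. Divide $A_k-A_\star$ and $B_k-B_\star$ by a large constant times $\epsilon$. Every term in the equation for $E_{k+1}$ contains $E_k$, $z\M E_k$ or one of their adjoints, so the rescaled maps are regular. Theorem~\ref{thm:transfer} applies. The recursion is explicit, so the actual iterates satisfy $\|E_k\|\le Cu_k\le(1-1/(4\kappa))^k$ for $k\le N^3$. \qed

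\end{document}
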